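# Causal Laws and Fluents with Infinite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the relation between the Boolean causal logic of McCain and Turner and its multi-valued extension due to Giunchiglia, Lee, Lifschitz and Turner. The latter authors showed that a constant with a finite domain can be replaced by Boolean constants, one for each value. We prove that "finite" can be weakened to "countable," and that domains of any size are allowed if the signature has only finitely many constants with infinite domains. Our translations are modular, use finite formulas and need no auxiliary constants, although one law may turn into infinitely many.

We also find the exact limit of such translations. A signature with $\kappa\ge\aleph_0$ atoms and no singleton domains can be made Boolean in this way iff its space of interpretations is a union of at most $\kappa$ compact sets. For a countable signature with infinitely many infinite-domain constants, $\aleph_1$ auxiliary constants are always sufficient and sometimes necessary. Finally, every ${\cal C}+$ description with at least one fluent and finitely many infinite-domain symbols can be reduced to language $\cal C$.

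## 1 Introduction

This paper belongs to the study of the expressive power of nonmonotonic causal logic. Causal theories [McCain and Turner, 1997] and the action language $\cal C$ [Giunchiglia and Lifschitz, 1998] were first defined for Boolean constants. Giunchiglia, Lee, Lifschitz and Turner [2023] extended both to constants with arbitrary nonempty domains, and called the extended action language ${\cal C}+$. They proved that a constant $c$ with a *finite* domain can be traded for Boolean constants $c(v)$, one for each value $v$ (their Propositions 5–9).

That reduction does not apply to an integer-valued fluent. It uses the disjunction $\bigvee_v c(v)$, which is not a formula when the domain is infinite. Later propositional treatments build finiteness into the definition of a signature [Giunchiglia *et al.*, 2004; Babb and Lee, 2013]. Infinite universes are covered by the elimination of function symbols from first-order causal theories [Lifschitz and Yang, 2011] and by its counterpart for stable models [Bartholomew and Lee, 2019]. There the target language has quantifiers, so that the existence of a value is again a single formula. Those results do not tell us when the original propositional logic is enough.

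In this paper we answer that question. Call a constant *wide* if its domain is infinite, and assume that no domain is a singleton. We prove the following, with no restriction on the form of causal laws.

- A constant with a countable domain can be eliminated in every signature. If a signature has finitely many wide constants, any set of constants can be eliminated (Proposition 4).
- In a signature with $\kappa\ge\aleph_0$ atoms, all constants can be eliminated law by law iff the interpretations can be covered by at most $\kappa$ products of finite sets. If all domains are countable, the same condition governs translations that are not law by law (Proposition 5).
- In a countable signature, a set of constants can be eliminated iff it has finitely many wide members or leaves out infinitely many (Proposition 6).

Thus multi-valued causal logic is strictly more expressive than Boolean causal logic, but the difference appears only with infinitely many wide constants.

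Section 2 reviews the definitions and shows why the known form of translation cannot work for infinite domains. Section 3 describes three elimination methods. Section 4 proves the converse results. It also shows that "countable" in the first item cannot be improved in ZFC, and it determines how many auxiliary constants a countable signature may need. Section 5 treats ${\cal C}+$.

## 2 Causal Theories and Their Reductions

### 2.1 Syntax and Semantics

We follow [Giunchiglia *et al.*, 2023]. A *signature* $\sigma$ is a set of *constants*, each with a domain $Dom(c)$. *Atoms* have the form $c=v$ with $v\in Dom(c)$, and *formulas* are finite propositional combinations of atoms. An *interpretation* gives each constant a value from its domain, and is identified with the set of atoms that it satisfies. For a Boolean constant $p$, the atom $p={\bf t}$ is written $p$.

A *causal theory* $T$ is a set of *laws* $F\Rightarrow G$, where the *antecedent* $F$ and the *consequent* $G$ are formulas. Let
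$$T^I=\{G : F\Rightarrow G\in T \text{ and } I\models F \text{ for some } F\}.$$
An interpretation $I$ is *(causally) explained* by $T$ if it is the only model of $T^I$.

We assume throughout that every domain has at least two elements. This costs the positive results nothing: a constant with one value $v$ can be set aside after replacing $c=v$ by $\top$, and its Boolean counterpart is fixed by $\top\Rightarrow c(v)$.

We write $|\sigma|$ for the number of constants and $\|\sigma\|$ for the number of atoms. A signature is *countable* if $\|\sigma\|\le\aleph_0$. We work in ZFC.

### 2.2 Reductions

For $C\subseteq\sigma$, the signature $\sigma_C$ has Boolean constants $c(v)$, $v\in Dom(c)$, in place of each $c\in C$. Substituting $c(v)$ for $c=v$, for all $c\in C$, turns a formula $F$ into $F_C$ and a theory $T$ into $T_C$. The interpretation $I_C$ agrees with $I$ outside $C$, and makes $c(v)$ true iff $I(c)=v$. Clearly $I\models F$ iff $I_C\models F_C$. We write the subscript $c$ for $\{c\}$. When $C=\sigma$, we write $\sigma^*$ and $I^*$.

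A theory $T'$ of signature $\sigma_C$ *correctly reduces* $C$ relative to $T$ if the interpretations explained by $T'$ are exactly the $I_C$ such that $I$ is explained by $T$. The set $C$ is *eliminable* if such a $T'$ exists for every theory $T$ of $\sigma$. It is *modularly eliminable* if we can take
$$T'=T_0\cup\bigcup_{r\in T}\tau(r),\tag{1}$$
where the theory $T_0$ and the map $\tau$ from laws to theories do not depend on $T$. This is the usual notion of a modular translation; see [Janhunen, 1999]. Eliminations can be composed, and composition preserves modularity.

Any set $C$ of constants with finite domains is modularly eliminable by the *general elimination* of [Giunchiglia *et al.*, 2023]. That method adds to $T_C$ the laws $\top\Rightarrow elim_c$ for $c\in C$, where $elim_c$ says that exactly one $c(v)$ is true. Only interpretations $I_C$ can be explained by the resulting theory $T'$, and the models of $(T')^{I_C}$ are the $J_C$ with $J\models T^I$.

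For infinite domains, no fixed set of added laws will do. Let $\sigma=\{c\}$ and $Dom(c)=\mathbb N$, and suppose that $T_c\cup T_0$ correctly reduces $c$ for every $T$. Let $E_v$ make only $c(v)$ true. The theory
$$\top\Rightarrow\neg(c=v)\qquad(v>0)\tag{2}$$
explains $c=0$. So $E_0$ satisfies $T_0^{E_0}$, and the interpretation that makes every $c(v)$ false must violate some $G\in T_0^{E_0}$. Choose $w>0$ such that $c(w)$ does not occur in $G$. Then $E_w$ violates $G$ too.

Now let $U$ be (2) with the law for $w$ replaced by $\top\Rightarrow(c=0\equiv\neg(c=w))$. The only models of $(U_c)^{E_0}$ are $E_0$ and $E_w$. Hence $U_c\cup T_0$ explains $E_0$, although $U$ explains nothing.

## 3 Replacing Wide Constants with Boolean Constants

### 3.1 Atomic Elimination Method

We begin with an easy case. The *atomic elimination* of $C$ from $T$ adds to $T_C$ the laws
$$c(v)\Rightarrow c(w)={\bf f}\qquad(c\in C,\ v\ne w).\tag{3}$$
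This is the "definite elimination" of [Giunchiglia *et al.*, 2023] without its one law that requires a finite domain. The result need not be definite in their sense, since infinitely many laws may share a consequent.

**Proposition 1.** *If every consequent of $T$ that contains a member of $C$ is an atom, then the atomic elimination correctly reduces $C$.*

*Proof.* Let $T'$ be the atomic elimination, let $K$ be explained by $T'$, and let $c\in C$. By (3), at most one $c(v)$ is true in $K$. Suppose that none is. Then the laws (3) for $c$ contribute nothing to $(T')^K$. No atom $c(v)={\bf t}$ belongs to that set either, since $K$ satisfies it. So no $c(v)$ occurs in it, contrary to the uniqueness of $K$. Hence $K$ has the form $I_C$.

For any $I$, split $T^I$ into the set $X$ of formulas of $\sigma\setminus C$ and the sets $X_c$ of atoms containing $c\in C$. Then $I$ is explained iff its restriction to $\sigma\setminus C$ is the only model of $X$ and $X_c=\{c=I(c)\}$ for all $c\in C$. The set $(T')^{I_C}$ consists of $X$, the translations of the sets $X_c$, and the atoms $c(w)={\bf f}$ for $w\neq I(c)$. So $I_C$ is its only model under the same conditions. ∎

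### 3.2 Pairing Elimination Method

When consequents are arbitrary, we have to represent the other models of $T^I$ that may prevent $I$ from being explained. Our second method stores their values of $c$ inside another constant.

Let $C$ consist of wide constants. Suppose that each $c\in C$ has a *host* $\bar c\in\sigma\setminus C$, such that $|Dom(c)|\le|Dom(\bar c)|$ and distinct constants have distinct hosts. For all $v\in Dom(c)$ and $x\in Dom(\bar c)$, choose a bijection
$$\pi^c_{v,x}:Dom(\bar c)\to Dom(c)\times Dom(\bar c)\quad\text{with}\quad\pi^c_{v,x}(x)=(v,x).$$

The *pairing elimination* of $C$ from $T$ contains (3) and the laws $c(v)\Rightarrow c(v)$ for $c\in C$. For each $F\Rightarrow G$ in $T$ it also contains the laws
$$F_C\wedge\bigwedge_{i=1}^k\big(c_i(v_i)\wedge\bar c_i=x_i\big)\ \Rightarrow\ \Big(\bigwedge_{i=1}^k\bar c_i=y_i\Big)\supset G'.\tag{4}$$
Here $c_1,\dots,c_k$ are the members of $C$ that occur in $G$ or whose hosts occur in $G$, and $v_i,x_i,y_i$ range over the corresponding domains. The formula $G'$ is obtained by giving each pair $(c_i,\bar c_i)$ the value $\pi^{c_i}_{v_i,x_i}(y_i)$, and replacing the atoms of $G$ that contain these constants by $\top$ or $\bot$ accordingly.

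**Proposition 2.** *If the members of $C$ are wide and have hosts as above, then the pairing elimination correctly reduces $C$. Hence $C$ is modularly eliminable.*

*Proof.* Let $T'$ be the pairing elimination. The consequents of (4) contain no constant $c(v)$. So, as in the previous proof, only interpretations of the form $I_C$ can be explained by $T'$.

Fix $I$. For an interpretation $L$ of $\sigma\setminus C$, let $\hat L$ be the interpretation of $\sigma$ that gives each pair $(c,\bar c)$ the value $\pi^c_{I(c),I(\bar c)}(L(\bar c))$ and agrees with $L$ elsewhere. The map $L\mapsto\hat L$ is a bijection onto the interpretations of $\sigma$, and it sends the restriction of $I$ to $I$.

The antecedent of (4) holds in $I_C$ iff $I\models F$ and $v_i=I(c_i)$, $x_i=I(\bar c_i)$ for all $i$. So $L$ satisfies all consequents contributed by (4) iff $\hat L\models T^I$. The other laws fix each $c(v)$ at its value in $I_C$. We have obtained a bijection between the models of $(T')^{I_C}$ and those of $T^I$, under which $I_C$ corresponds to $I$. ∎

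### 3.3 Window Elimination Method

Our main method needs no hosts. It divides the search for a second model of $T^I$ into searches over finite domains, and runs each of them on its own part of the new signature.

A set of atoms is *full* if it contains at least one atom for each constant. A *window* is a full set that has only finitely many atoms for each constant. A family of windows *covers* $\sigma$ if every interpretation is a subset of one of them. Let $cov(\sigma)$ be the least size of such a family.

We first introduce an abbreviation. For each constant $p$, let $\Delta p$ be a new propositional symbol, read "$p$ changes." If $\Phi$ is a propositional combination of $\Delta p_1,\dots,\Delta p_k$ ($k\geq0$), then $F\Rightarrow\Phi$ stands for all the laws
$$F\wedge p_1=u_1\wedge\dots\wedge p_k=u_k\ \Rightarrow\ \Phi'\qquad(u_i\in Dom(p_i)),$$
where $\Phi'$ has $\neg(p_i=u_i)$ in place of $\Delta p_i$.

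Consider a theory written in this notation and an interpretation $K$. A set $S$ of constants is a *solution at $K$* if making $\Delta p$ true exactly for $p\in S$ satisfies every $\Phi$ whose antecedent $F$ holds in $K$.

**Lemma 1.** *$K$ is explained by such a theory iff $\emptyset$ is the one and only solution at $K$.*

*Proof.* An interpretation $L$ satisfies the consequents contributed at $K$ iff $\{p:L(p)\ne K(p)\}$ is a solution. Every set of constants has this form, and the empty set arises only from $L=K$. ∎

Now let $C\subseteq\sigma$, and assume that
$$\|\sigma\|=|\sigma_C|=\kappa\ge\aleph_0,\qquad cov(\sigma)\le\kappa.\tag{5}$$
Fix a cover with at most $\kappa$ windows. A *test* is a pair $t=(W,A)$, where $W$ is a window of the cover and $A$ is an atom of $\sigma$. There are $\kappa$ tests. So we can list all constants of $\sigma_C$, without repetitions, under the following names:

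- $p_t$ for each test $t$;
- $p_{t,B}$ for each test $t=(W,A)$ and atom $B\in W$;
- $q_c$ for each $c\in C$.

These are second names for existing constants. Their values will describe $I$, and their changes will describe another model of $T^I$.

For a test $t=(W,A)$ and a formula $G$ of $\sigma$, obtain $G^t$ by replacing each atom $B\in W$ with $\Delta p_{t,B}$ and each other atom with $\bot$. For $d\in\sigma$, let $One_{t,d}$ say that $\Delta p_{t,B}$ holds for exactly one of the finitely many atoms $B\in W$ that contain $d$.

The *window elimination* of $C$ from $T$ contains the following laws, for all $c\in C$, $v,w\in Dom(c)$, tests $t=(W,A)$, $B\in W$ and $d\in\sigma$:
$$c(v)\wedge c(w)\Rightarrow\bot\qquad(v\ne w),\tag{6}$$
$$c(v)\Rightarrow\neg\Delta q_c,\tag{7}$$
$$\top\Rightarrow(\Delta p_{t,B}\supset\Delta p_t),\tag{8}$$
$$\top\Rightarrow(\Delta p_t\supset One_{t,d}),\tag{9}$$
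$$\top\Rightarrow(\Delta p_t\supset A^t),\tag{10}$$
$$A_C\Rightarrow\neg\Delta p_t.\tag{11}$$
For each $F\Rightarrow G$ in $T$ and each test $t$, it also contains
$$F_C\wedge\neg G_C\Rightarrow\bot,\tag{12}$$
$$F_C\Rightarrow(\Delta p_t\supset G^t).\tag{13}$$

**Proposition 3.** *Under assumption (5), the window elimination correctly reduces $C$. Hence $C$ is modularly eliminable.*

*Proof.* Let $K$ be explained by the window elimination, and let $c\in C$. By (6), at most one $c(v)$ is true in $K$. If none were, then $\{q_c\}$ would be a solution along with $\emptyset$, because $\Delta q_c$ occurs only in (7). So $K$ has the form $I_C$.

Take any $I$. By (12), $\emptyset$ is a solution at $I_C$ iff $I\models T^I$. Assume that this holds. By Lemma 1, it remains to show that $T^I$ has a model other than $I$ iff there is a nonempty solution at $I_C$.

(Left-to-right) Let $J\ne I$ be a model of $T^I$. Choose an atom $A\in J\setminus I$ and a window $W\supseteq J$ from the cover. Put $t=(W,A)$ and
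$$S=\{p_t\}\cup\{p_{t,B}:B\in J\}.$$
For every formula $G$, the set $S$ satisfies $G^t$ iff $J\models G$. So $S$ meets the conditions imposed by (8)–(10) and (13) for $t$. The antecedent of (11) for $t$ is false, and so are the antecedents of (6) and (12). The conditions from (7) and from the other tests hold because none of their constants is in $S$. Thus $S$ is a solution.

(Right-to-left) Let $S$ be a nonempty solution. By (7) it contains no $q_c$, so by (8) it contains $p_t$ for some $t=(W,A)$. By (9), the set $J=\{B\in W:p_{t,B}\in S\}$ is an interpretation of $\sigma$. Again $S$ satisfies $G^t$ iff $J\models G$. So $J\models T^I$ by (13), and $J\models A$ by (10). By (11), $I\not\models A$. Hence $J\neq I$. ∎

For instance, take theory (2), the windows $\{c=u\}$, and $I(c)=0$. If the window of $t$ has $u>0$, then (9) and (13) prevent $p_t$ from changing. If $u=0$, then (10) or (11) does. So $E_0$ is explained, as it should be.

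### 3.4 Combining the Methods

**Proposition 4.** *A set $C\subseteq\sigma$ is modularly eliminable in each of the following cases:*

*(a) $\sigma$ has finitely many wide constants;*

*(b) $C$ has finitely many wide members, and their domains are countable.*

*Proof.* Constants with finite domains can be eliminated last, by general elimination. So assume that $C$ is a finite nonempty set of wide constants, and let $\delta$ be the largest size of their domains.

If some constant outside $C$ has at least $\delta$ values, use it as the host and eliminate the members of $C$ one at a time by Proposition 2.

Otherwise $\delta$ is the largest domain size in $\sigma$, and $\|\sigma\|=|\sigma_C|=\max(|\sigma|,\delta)$. Moreover, $\sigma$ has finitely many wide constants in both cases. Consider the windows that contain one atom for each wide constant and all atoms for the other constants. There are $\delta$ of them, and they cover $\sigma$. Proposition 3 applies. ∎

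## 4 Limits of Elimination

### 4.1 Three Lemmas

Give the set of interpretations the product topology, with all domains discrete. The power set of any set is given the product topology too, which makes it compact. Formulas define clopen sets, so the relation $\{(I,J):J\models T^I\}$ is closed. We will often use the fact that projection along a compact factor maps closed sets to closed sets.

The interpretations included in a window form a compact set, and every compact set of interpretations lies in such a set. So $cov(\sigma)$ is the least number of compact sets whose union is the space of interpretations.

**Lemma 2.** *For a theory $T$ of a Boolean signature with $\kappa\ge\aleph_0$ constants, the set of interpretations not explained by $T$ is a union of at most $\kappa$ closed sets.*

*Proof.* It is the union of the sets $\{K:K\models F\wedge\neg G\}$, for the at most $\kappa$ laws $F\Rightarrow G$ of $T$, and the sets
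$$\{K: T^K\text{ has a model }L\text{ with }L(p)\ne K(p)\},$$
for the constants $p$. The latter are projections of closed sets along a compact factor. ∎

**Lemma 3.** *If the family of full sets of atoms of a signature $P$ is a union of at most $\kappa$ closed sets, then $cov(P)\le\kappa$.*

*Proof.* Let $Z$ be one of these closed sets, assumed nonempty. For each $d\in P$, the open sets $\{S:(d=u)\in S\}$, $u\in Dom(d)$, cover $Z$. By compactness, some finite set of atoms containing $d$ meets every member of $Z$. The union of these finite sets is a window, and it includes every interpretation that belongs to $Z$. Every interpretation is full, so it belongs to some $Z$. ∎

From now on, two elements of each domain are named $0$ and $1$. For $P\subseteq\sigma$ and $f\in\sigma\setminus P$, let $T(P,f)$ consist of the laws
$$\top\Rightarrow(f=0\supset d=0)\qquad(d\in P)$$
and the laws $B\Rightarrow B$ for all atoms $B$ of $\sigma\setminus(P\cup\{f\})$.

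**Lemma 4.** *Let $T$ consist of $T(P,f)$ and additional laws $F\Rightarrow(H\supset f=0)$, where each $H$ is a formula of $P\cup\{f\}$. Let $I$ be $0$ on $P\cup\{f\}$. Then $I$ is not explained by $T$ iff some interpretation $J$ of $P\cup\{f\}$ with $J(f)\ne0$ falsifies $H$ for every additional law with $I\models F$.*

*Proof.* The models of $T^I$ agree with $I$ outside $P\cup\{f\}$. The interpretation $I$ is a model, and it is the only one with $f=0$. When $f\ne0$, the remaining requirement is that the formulas $H$ in question be false. ∎

### 4.2 Eliminating All Constants

The next result shows that, for a complete reduction to Boolean constants, the window method applies whenever any modular method does.

**Proposition 5.** *Let $\|\sigma\|=\kappa\ge\aleph_0$.*

*(a) The set of all constants of $\sigma$ is modularly eliminable iff $cov(\sigma)\le\kappa$.*

*(b) If $|\sigma|=\kappa$, or if all domains are countable, then the set of all constants is eliminable iff $cov(\sigma)\le\kappa$.*

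*Proof.* Since $|\sigma^*|=\kappa$, both "if" parts follow from Proposition 3. Assume that $cov(\sigma)>\kappa$. Then $\sigma$ is infinite, because otherwise it would have only $\kappa$ interpretations. Note also that $cov(P\cup Q)\le cov(P)\cdot cov(Q)$ for disjoint $P$ and $Q$.

(a) Choose $f\in\sigma$ and let $P=\sigma\setminus\{f\}$. Then $cov(P)>\kappa$. For a set $S$ of atoms of $P$, let $T_S$ consist of $T(P,f)$ and the laws
$$r_A:\quad\top\Rightarrow(A\supset f=0)$$
for the atoms $A$ of $P$ that are not in $S$. Let $O$ be the interpretation that is $0$ everywhere. By Lemma 4, $O$ is not explained by $T_S$ iff some interpretation of $P$ is included in $S$, that is, iff $S$ is full.

Suppose that (1) is a correct translation, and let $K=O^*$. Since $\emptyset$ is not full, $K$ is explained by $T'_\emptyset$. By modularity $T'_S\subseteq T'_\emptyset$, so $K\models(T'_S)^K$ for all $S$. Consequently the family of full sets is the union, over the $\kappa$ constants $p\in\sigma^*$, of the sets
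$$Z_p=\{S:(T'_S)^K\text{ has a model }L\text{ with }L(p)\ne K(p)\}.$$

The condition $L\models(T'_S)^K$ says that $L$ satisfies a fixed set of formulas and that, for every $A$, either $A\in S$ or $L\models\tau(r_A)^K$. It is therefore closed in $(S,L)$. As $L$ ranges over a compact space, $Z_p$ is closed. Lemma 3 gives $cov(P)\le\kappa$, a contradiction.

(b) Since $\sigma$ is infinite, either hypothesis gives $|\sigma|=\kappa$. Split $\sigma$ into two parts of size $\kappa$. One of them, $P$, has $cov(P)>\kappa$. In the other choose distinct constants $f$ and $b_A$, for all atoms $A$ of $P$. Let $T$ consist of $T(P,f)$ and the laws
$$b_A=0\Rightarrow(A\supset f=0).\tag{14}$$

For a set $S$ of atoms of $P$, let $I_S$ give the value $1$ to $b_A$ for $A\in S$, and $0$ to all other constants. By Lemma 4, $I_S$ is not explained by $T$ iff $S$ is full. The map $S\mapsto I_S^*$ is continuous. So if $T$ had a correct reduction, Lemma 2 would make the family of full sets a union of at most $\kappa$ closed sets. This contradicts Lemma 3. ∎

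For countable signatures we can describe all eliminable sets.

**Proposition 6.** *For a countable signature $\sigma$ and $C\subseteq\sigma$, the following are equivalent:*

*(i) $C$ is eliminable;*

*(ii) $C$ is modularly eliminable;*

*(iii) $C$ has finitely many wide members, or $\sigma\setminus C$ has infinitely many.*

*Proof.* Assume (iii). In its first case, Proposition 4(b) gives (ii). In its second case, the wide members of $C$ can be given distinct hosts. Proposition 2, followed by general elimination, then gives (ii). Trivially (ii) implies (i).

Suppose that (i) holds and (iii) fails. By Proposition 4(a), $\sigma\setminus C$ is eliminable in $\sigma_C$, so the set of all constants is eliminable in $\sigma$. By Proposition 5(b), some windows $W_0,W_1,\dots$ cover $\sigma$. Take distinct wide constants $c_0,c_1,\dots$, and give each $c_i$ a value $v_i$ such that the atom $c_i=v_i$ is not in $W_i$. An interpretation with these values is included in no $W_i$, a contradiction. ∎

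### 4.3 Eliminating One Constant with an Uncountable Domain

The *dominating number* $\mathfrak d$ is the least size of a family of functions $\mathbb N\to\mathbb N$ such that every such function is bounded pointwise by a member. Thus $cov(\sigma)=\mathfrak d$ for every countable $\sigma$ with infinitely many wide constants. It is known that $\aleph_1\le\mathfrak d\le2^{\aleph_0}$, and that the equality $\mathfrak d=\aleph_1$ is independent of ZFC [Blass, 2010].

Here and in Section 4.4 we use classical facts about analytic subsets of Polish spaces [Kechris, 1995]:

- Borel sets are analytic. Analytic sets are closed under countable unions and under continuous images and preimages.
- An uncountable analytic set has $2^{\aleph_0}$ elements.
- In the space of trees on $\mathbb N$, the set of trees without infinite branches is not analytic.

**Proposition 7.** *Let $\sigma=\sigma_0\cup\{c\}$, where $c\notin\sigma_0$ and $\sigma_0$ is countable with infinitely many wide constants. Then $c$ is eliminable iff $Dom(c)$ is countable or has at least $\mathfrak d$ elements.*

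*Proof.* Let $\delta=|Dom(c)|$. If $\delta\le\aleph_0$, use Proposition 4(b). If $\delta\ge\mathfrak d$, then (5) holds for $C=\{c\}$ and $\kappa=\delta$, and we use Proposition 3.

Let $\aleph_0<\delta<\mathfrak d$. Identify $Dom(c)\setminus\{0\}$ with a set $V\subseteq\{0,1\}^{\mathbb N}$. In $\sigma_0$ choose an infinite set $P$ of wide constants and, outside $P$, distinct constants $e_0,e_1,\dots$ and $b_A$ for all atoms $A$ of $P$. Let $T$ consist of $T(P,c)$, the laws (14) with $c$ as $f$, and
$$\neg(e_i=v(i))\Rightarrow(c=v\supset c=0)\qquad(v\in V,\ i\in\mathbb N).$$

Let $\Omega$ be the Polish space of pairs $(x,S)$, where $x\in\{0,1\}^{\mathbb N}$ and $S$ is a set of atoms of $P$. Let $I_{x,S}$ give the value $x(i)$ to $e_i$, the value $1$ to $b_A$ for $A\in S$, and $0$ to all other constants. By Lemma 4, $I_{x,S}$ is not explained iff $(x,S)$ belongs to
$$U=\{(x,S):x\in V\text{ and }S\text{ is full}\}.$$

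Suppose that $T'$ correctly reduces $c$ relative to $T$. Write $K=(I_{x,S})_c$, which depends continuously on $(x,S)$. Then $U$ is the union of the following sets:

- the set $U'$ of pairs such that $K\not\models(T')^K$, or some model of $(T')^K$ differs from $K$ on $\sigma_0$;
- for each $v\in Dom(c)$, the set $U_v$ of pairs such that some model of $(T')^K$ agrees with $K$ on $\sigma_0$ and differs from it at $c(v)$.

The interpretations of $\sigma_c$ form a product $Y\times Z$, where $Y$ is the Polish space of interpretations of $\sigma_0$ and $Z$ is compact. Each $U_v$ is the projection of a closed subset of $\Omega\times Z$, so it is closed. Likewise, the triples $(x,S,y)$ such that $y\in Y$ extends to a model of $(T')^K$ form a closed subset of $\Omega\times Y$. Hence $U'$ is the union of an open set and the projection of a Borel subset of $\Omega\times Y$. So $U'$ is analytic.

The first coordinates of the members of $U'$ form an analytic subset of $V$. Since $|V|=\delta<2^{\aleph_0}$, this subset is countable. Choose $x\in V$ outside it. The family of full sets is then the union of the $\delta$ closed sets $\{S:(x,S)\in U_v\}$. By Lemma 3, $\mathfrak d=cov(P)\le\delta$, a contradiction. ∎

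In particular, whether a constant with $\aleph_1$ values is eliminable in such a signature is independent of ZFC. So the countability assumption in Proposition 4(b) is the best bound on domain size provable in ZFC.

### 4.4 Auxiliary Constants

A theory $T'$ of a Boolean signature that includes $\sigma^*$ *represents* $T$ if the restrictions to $\sigma^*$ of the interpretations explained by $T'$ are exactly the $I^*$ such that $I$ is explained by $T$.

The next proof uses the classical description of well-founded trees by ordinal ranks. Trees were used to measure the complexity of a nonmonotonic semantics by Marek, Nerode and Remmel [1992].

**Proposition 8.** *Let $\sigma$ be countable with infinitely many wide constants.*

*(a) Some theory of $\sigma$ is not represented by any Boolean theory with countably many constants.*

*(b) Every theory of $\sigma$ is represented by a Boolean theory with $\aleph_1$ constants.*

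*Proof.* (a) Choose a set $P=\{c_0,c_1,\dots\}$ of wide constants, leaving infinitely many constants unused, and identify their domains with $\mathbb N$. Outside $P$ choose distinct constants $f$ and $b_s$, for all finite sequences $s=(s_0,\dots,s_{n-1})$ of natural numbers. Let $T$ consist of $T(P,f)$ and the laws
$$b_s=0\Rightarrow\Big(\Big(\bigwedge_{i<n}c_i=s_i\Big)\supset f=0\Big).$$
For a tree $S$ on $\mathbb N$, let $I_S$ give the value $1$ to $b_s$ for $s\in S$, and $0$ to all other constants. By Lemma 4, $I_S$ is explained iff $S$ has no infinite branch.

By Lemma 2, the interpretations explained by a countable Boolean theory form a Borel set, so their restrictions to $\sigma^*$ form an analytic set. If that theory represented $T$, the preimage of this set under the continuous map $S\mapsto I_S^*$ would be the set of trees without infinite branches. That set is not analytic.

(b) List the constants as $d_0,d_1,\dots$ and the laws of $T\cup\{\top\Rightarrow\top\}$ as $F_k\Rightarrow G_k$ ($k\in\mathbb N$), allowing repetitions among the laws. A *node* of length $n$ assigns values to $d_0,\dots,d_{n-1}$. It *refutes* a formula if it assigns values to all constants of that formula and makes it false.

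For an atom $A$ and a node $s$ of length $n$, let $Live_{A,s}$ be $\bot$ if $s$ refutes $A$. Otherwise let it be
$$\neg A\wedge\bigwedge\{\neg F_k: k<n\text{ and }s\text{ refutes }G_k\}.$$
For fixed $I$ and $A$, the nodes $s$ with $I\models Live_{A,s}$ form a countable tree. It is empty if $I\models A$. Otherwise its infinite branches are the models of $T^I\cup\{A\}$. So $I$ is explained iff $I\models T^I$ and none of these trees has an infinite branch. A countable tree has no infinite branch iff its nodes can be labeled by countable ordinals that decrease from parent to child.

Add constants $r_{A,s}$ with domain $\omega_1$. Let $T^+$ consist of the laws $B\Rightarrow B$ for all atoms of the extended signature, the laws $F_k\wedge\neg G_k\Rightarrow\bot$, and the laws
$$Live_{A,s'}\wedge r_{A,s}=\xi\wedge r_{A,s'}=\eta\Rightarrow\bot$$
whenever $s'$ is a child of $s$ and $\xi\le\eta$.

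An interpretation is explained by $T^+$ iff it falsifies the antecedents of all laws with consequent $\bot$. The restrictions of these interpretations to $\sigma$ are therefore exactly those explained by $T$. By Proposition 1, the atomic elimination of all constants from $T^+$ represents $T$. It has $\aleph_1$ constants. ∎

## 5 Eliminating Wide Constants from ${\cal C}+$

We use ${\cal C}+$ as defined in [Giunchiglia *et al.*, 2023]. The signature is divided into fluent symbols $\sigma^{fl}$ and action symbols $\sigma^{act}$. An *action description* $D$ consists of *static laws* **caused** $F$ **if** $G$ and *dynamic laws* **caused** $F$ **if** $G$ **after** $H$. Here $F$ and $G$ are formulas of $\sigma^{fl}$, and $H$ is any formula. Language $\cal C$ is the Boolean case.

A *state* is an interpretation of $\sigma^{fl}$ that satisfies $G\supset F$ for all static laws. A *transition* $\langle s,a,s'\rangle$ consists of states $s,s'$ and an interpretation $a$ of $\sigma^{act}$. A law *causes* $F$ in this transition if $s'\models G$ and, when the law is dynamic, $s\cup a\models H$. The transition is *explained* if $s'$ is the only interpretation of $\sigma^{fl}$ that satisfies all caused formulas.

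A description $D'$ of signature $\sigma_C$ *correctly reduces* $C$ relative to $D$ if its explained transitions are exactly the triples $\langle s_C,a_C,s'_C\rangle$ such that $\langle s,a,s'\rangle$ is explained by $D$. As in [Giunchiglia *et al.*, 2023], this places no condition on states that occur in no explained transition.

**Proposition 9.** *Let $\sigma^{fl}$ be nonempty, and let $C$ be a set of symbols with finitely many wide members. Assume that $\sigma^{fl}$ has finitely many wide symbols, or that all fluent symbols in $C$ have countable domains. Then for every action description $D$, some description correctly reduces $C$ relative to $D$.*

*Proof.* Replacing each static law by the two laws
$$\textbf{caused } F\textbf{ if }G\textbf{ after }\top,\qquad\textbf{caused }\bot\textbf{ if }\top\textbf{ after }G\wedge\neg F$$
does not change the explained transitions. So assume that $D$ has only dynamic laws. Let $D[s,a]$ be the causal theory of $\sigma^{fl}$ that contains $G\Rightarrow F$ for each law of $D$ with $s\cup a\models H$. Then $\langle s,a,s'\rangle$ is explained by $D$ iff $s'$ is explained by $D[s,a]$.

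By Proposition 4, some translation (1) eliminates $C\cap\sigma^{fl}$ in the signature $\sigma^{fl}$. A *guard* is a conjunction that consists of one atom $c(v)$ for each wide $c\in C$. Let $D'$ consist of the following laws:

- **caused** $F'$ **if** $G'$ **after** $\gamma$, for each guard $\gamma$ and each $G'\Rightarrow F'$ in $T_0$;
- **caused** $F'$ **if** $G'$ **after** $H_C\wedge\gamma$, for each guard $\gamma$, each law **caused** $F$ **if** $G$ **after** $H$ of $D$, and each $G'\Rightarrow F'$ in $\tau(G\Rightarrow F)$;
- **caused** $\bot$ **if** $\top$ **after** $c(v)\wedge c(w)$, for $c\in C$ and $v\ne w$;
- **caused** $\bot$ **if** $\top$ **after** $\neg elim_c$, for each $c\in C$ with a finite domain.

Suppose that the first two components of a transition do not have the form $s_C,a_C$. Then either $\bot$ is caused, or no guard holds and nothing is caused. Since the new fluent signature has more than one interpretation, the transition is not explained in either case.

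On the other hand, $D'[s_C,a_C]$ is exactly the translation (1) of $D[s,a]$. So it explains precisely the $s'_C$ such that $s'$ is explained by $D[s,a]$. ∎

For instance, every description with finitely many symbols, at least one of them a fluent, reduces to $\cal C$, even if its fluents and action attributes are real-valued.

The restriction to finitely many wide symbols cannot simply be dropped. Let $\sigma^{fl}$ be countable with infinitely many wide symbols. By Proposition 6, some theory $T$ of $\sigma^{fl}$ has no correct Boolean reduction. Let $D$ contain **caused** $G$ **if** $F$ **after** $\top$ for each $F\Rightarrow G$ in $T$. Suppose that $D'$ correctly reduces all symbols relative to $D$. As above, we may assume that $D'$ has no static laws. Then for any $s$ and $a$, the theory $D'[s^*,a^*]$ is a correct Boolean reduction of $T$, which is impossible.

## 6 Conclusion

The reduction of multi-valued causal logic to Boolean causal logic does not depend on finite domains. For signatures with infinitely many atoms, a modular reduction exists exactly when $cov(\sigma)\le\|\sigma\|$. This includes all signatures with finitely many wide constants, and it excludes all countable signatures with infinitely many.

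These results concern expressive power; the translations are infinite and do not by themselves give a way to compute with infinite domains. We also leave open whether the covering condition is necessary for nonmodular reductions when a signature has more atoms than constants and some domain is uncountable.

## References

[Babb and Lee, 2013] Joseph Babb and Joohyung Lee. Cplus2ASP: Computing action language C+ in answer set programming. In *Proc. LPNMR*, 2013. Also arXiv:2605.09528.

[Bartholomew and Lee, 2019] Michael Bartholomew and Joohyung Lee. First-order stable model semantics with intensional functions. *Artificial Intelligence*, 273, 2019. Also arXiv:2307.10225.

[Blass, 2010] Andreas Blass. Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, pages 395–489. Springer, 2010.

[Giunchiglia and Lifschitz, 1998] Enrico Giunchiglia and Vladimir Lifschitz. An action language based on causal explanation: Preliminary report. In *Proc. AAAI-98*, pages 623–630, 1998.

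[Giunchiglia *et al.*, 2004] Enrico Giunchiglia, Joohyung Lee, Vladimir Lifschitz, Norman McCain, and Hudson Turner. Nonmonotonic causal theories. *Artificial Intelligence*, 153:49–104, 2004.

[Giunchiglia *et al.*, 2023] Enrico Giunchiglia, Joohyung Lee, Vladimir Lifschitz, and Hudson Turner. Causal laws and multi-valued fluents. arXiv:2307.10227, 2023. First circulated in 2001.

[Janhunen, 1999] Tomi Janhunen. On the intertranslatability of non-monotonic logics. *Annals of Mathematics and Artificial Intelligence*, 27:79–128, 1999.

[Kechris, 1995] Alexander Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Lifschitz and Yang, 2011] Vladimir Lifschitz and Fangkai Yang. Eliminating function symbols from a nonmonotonic causal theory. In *Knowing, Reasoning, and Acting: Essays in Honour of Hector J. Levesque*. College Publications, 2011.

[Marek *et al.*, 1992] Wiktor Marek, Anil Nerode, and Jeffrey Remmel. How complicated is the set of stable models of a recursive logic program? *Annals of Pure and Applied Logic*, 56:119–135, 1992.

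[McCain and Turner, 1997] Norman McCain and Hudson Turner. Causal theories of action and change. In *Proc. AAAI-97*, pages 460–465, 1997.
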